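# Optimal Dimension-Free Bit Complexity in Federated Learning via Zeroth-Order Phase Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) can avoid transmitting models by exchanging finite differences along shared random directions. When the Hessian has effective rank $\kappa$, the DeComFL algorithm of Li et al. (2025) reaches $\mathbb E\|\nabla f\|^2\le\epsilon$ in this way with $\mathcal O(\kappa/\epsilon^2)$ real scalars, provided that the client gradients are uniformly close. This paper determines how many *bits* the task requires. For $M$ clients, smoothness $L$, initial gap $D$ and gradient dissimilarity $\sigma_G\in[0,\infty]$, the optimal total uplink cost in any dimension $d\ge\kappa LD/\epsilon$ is

$$
\Theta\left(\frac{\kappa LD}{\epsilon}\cdot M\log\Big(1+\min\Big\{\frac{1+\sigma_G^2/\epsilon}{M},\,M\Big\}\Big)\right).
$$

In particular, $\Theta(\kappa LD\log(1+M)/\epsilon)$ bits per client are necessary and sufficient under arbitrary heterogeneity. The upper bound is attained by PhaseFL, a zeroth-order algorithm that supports partial participation and replaces the effective-rank assumption by an upper bound on the trace of the Hessian. The lower bound holds for all interactive protocols. PhaseFL also uses an optimal number of function evaluations and, for heterogeneous clients, an optimal number of downlink bits.

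## 1 Introduction

In federated learning, many clients train one model through a server while keeping their data local (McMahan et al., 2017). A standard round moves a $d$-dimensional vector in each direction, which is expensive for large models.

Zeroth-order optimization offers a way around this cost. Its update is a scalar times a random direction, and anyone who holds the seed can regenerate the direction. Li et al. (2025) built DeComFL on this observation. Their main theorem gives the rate $\mathcal O(\sqrt{\kappa/(mPR)})$ for $R$ rounds, with $m$ clients and $P$ perturbations per round. The resulting $\mathcal O(\kappa/\epsilon^2)$ communication cost does not depend on $d$.

That theorem leaves the true cost of the problem open. It counts real numbers rather than bits, it deteriorates without limit as the clients become dissimilar, and it has no matching lower bound. The first two issues are linked. Near a stationary point, the clients hold large gradients that nearly cancel, so an ordinary quantizer needs more and more bits to resolve their average.

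In this paper, each client sends its scalar as a coarsely rounded *angle*. The server adds the angles, and the large contributions cancel modulo $2\pi$. A random choice of frequency yields descent whether or not the sum wraps around the circle. We then prove that no protocol does better by more than a constant factor.

Write $d_\epsilon=\kappa LD/\epsilon$. The results are as follows.

- PhaseFL finds an $\epsilon$-solution with $\mathcal O(d_\epsilon\log(1+M))$ uplink bits and $\mathcal O(d_\epsilon)$ downlink bits per client, **with no bound on heterogeneity**. When a bound is available, the uplink cost drops to the expression in the abstract. The bounds on rounds, communication and function evaluations are never of larger order than those of DeComFL (Theorem 1).
- The only low-rank condition is $\operatorname{tr}\nabla^2f\le\kappa L$. No dominating matrix is needed, and negative eigenvalues may cancel positive ones.
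- We prove **matching lower bounds, with no logarithmic gap** (Theorem 2). The uplink bound holds at every level of heterogeneity, even with unlimited local computation and a free downlink. Its main ingredient is a multi-scale information bound for Gaussian sums with public side information (Lemma 6).

## 2 Related Work

**Scalar-Only Federated Learning:** Shared random directions are used in CORE (Yue et al., 2023), FedKSeed (Qin et al., 2024) and DeComFL. FeedSign (Cai et al., 2025) combines them with one-bit votes. The non-convex analysis of CORE assumes a Lipschitz Hessian and retains a dependence on $d$. HiSo (Li et al., 2026) extends the DeComFL analysis to preconditioning and multiple local updates, with real-valued messages and a rate of order $R^{-1/2}$. We take the seed representation and the model-rebuilding mechanism from DeComFL.

**Zeroth-Order Optimization under Trace Conditions:** The effective-rank analysis of DeComFL builds on Malladi et al. (2023). Akiyama (2026) replaces the dominating matrix by a pointwise trace-norm bound. Peng et al. (2026) need only a pointwise bound on the sum of the positive eigenvalues, and they show that one noiseless machine requires $\Theta(d_\epsilon)$ evaluations. Our hard instances use their device of a quadratic in a subspace of dimension $\Theta(d_\epsilon)$. The noise term in our evaluation lower bound follows the approach of Duchi et al. (2015). These works do not study communication.

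**Communication Complexity of Sums:** Recovering a sum from residues goes back to Körner and Marton (1979), and to Krithivasan and Pradhan (2009) for Gaussian sources. In learning, modular quantizers are used with a range fitted to the sum (Bonawitz et al., 2019) or to the distance between inputs (Davies et al., 2021). PhaseFL needs neither range.

Braverman et al. (2016) and Alistarh and Korhonen (2020) prove dimension-dependent bit lower bounds for estimation and convex optimization. Viola (2015) shows that testing a modular sum of $k$ inputs can cost $\Theta(k\log k)$ bits, and Woodruff and Yang (2019) prove a direct-sum version. We need a bound for approximating a real sum at every level of cancellation. Our proof uses the conditioning method of Bar-Yossef et al. (2004) and adds up information over scales, an idea that also appears in Braverman and Zamir (2025).

## 3 Bit-Optimal Communication in Federated Learning

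### 3.1 Preliminaries

The objective is

$$
f(x)=\frac1M\sum_{i=1}^Mf_i(x),\qquad f_i(x)=\mathbb E\,f_i(x;\xi_i),\qquad x\in\mathbb R^d .
$$

All parties know a point $x_0$ with $f(x_0)-f^\star\le D$, where $f^\star=\inf f$. An *$\epsilon$-solution* is a random point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$. In each round, an independent uniformly random set of $m$ clients is available.

We idealize the shared seed as a free public random string, and local arithmetic is exact. Messages are self-delimiting bit strings. Silence and timing carry no information.

To measure the gradient at $x$, the server enlists a *cohort* $S$ of $n$ distinct clients. Client $i$ draws $K$ fresh samples and forms $F_i=\frac1K\sum_kf_i(\cdot\,;\xi_{i,k})$. For independent public directions $z_p\sim\mathcal N(0,I_d)$, it computes

$$
g_{i,p}=\frac{F_i(x+\mu z_p)-F_i(x)}{\mu}. \tag{1}
$$

DeComFL would upload these numbers and broadcast their average $\bar g_p=\frac1n\sum_{i\in S}g_{i,p}$. We change both transmissions.

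### 3.2 Removing the Dependence on Gradient Size in the Uplink

Let $\omega>0$ be a public frequency and let $\Lambda=\lceil2\sqrt n\rceil$. Using independent public dithers $\delta_{i,p}$, uniform on $[0,1)$ (Schuchman, 1964), client $i$ computes

$$
q_{i,p}=\Big\lfloor\frac{\Lambda\omega\,g_{i,p}}{2\pi n}+\delta_{i,p}\Big\rfloor . \tag{2}
$$

It uploads only a residue $\bar q_{i,p}\equiv q_{i,p}\pmod\Lambda$ of least absolute value. The gamma code of Elias (1975) does this with at most $1+2\log_2(2|\bar q_{i,p}|+1)$ bits. The server forms the phase

$$
\phi_p=\frac{2\pi}{\Lambda}\sum_{i\in S}\Big(\bar q_{i,p}-\delta_{i,p}+\frac12\Big). \tag{3}
$$

Modulo $2\pi$, this is $\omega\bar g_p$ plus independent rounding noise. Lemma 2 shows that the noise only multiplies the expected sine and cosine by

$$
\beta=\Big(\frac{\sin(\pi/\Lambda)}{\pi/\Lambda}\Big)^n\ge\frac12 .
$$

Each message has $\mathcal O(\log(1+n))$ bits, however large $g_{i,p}$ is.

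### 3.3 Sending One Bit per Direction in the Downlink

The server draws independent signs $b_p\in\{-1,1\}$ with means $\sin\phi_p$. The model update is

$$
x^+=x-\frac\eta P\sum_{p=1}^Pb_pz_p . \tag{4}
$$

The signs are appended to a log, from which any client can rebuild the model.

The update is a descent step on average because of the Gaussian Fourier identities that also underlie random features (Rahimi and Recht, 2007):

$$
\mathbb E\cos(\omega\langle G,z\rangle)=e^{-\omega^2\|G\|^2/2},\qquad
\mathbb E[\sin(\omega\langle G,z\rangle)\,z]=\omega e^{-\omega^2\|G\|^2/2}\,G . \tag{5}
$$

At a fixed frequency, the drift is exponentially small when the gradient is large. We therefore take $\omega=U^2/\alpha$, where $U$ is uniform on $(0,1)$ and $\alpha$ is the target gradient size. The cosine in (5) gives a test for stationarity.

### 3.4 PhaseFL Algorithm

> **Algorithm 1: PhaseFL.** Repeat the following trial, with fresh randomness, until it accepts.
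>
> 1. Start from $x_0$ and draw $\tau$ uniformly from $\{0,\dots,T-1\}$.
> 2. **Descend.** For $t=0,\dots,\tau-1$, draw a public $\omega=U^2/\alpha$, call $\mathrm{Phase}(x_t,\omega,P)$, and obtain $x_{t+1}$ from (4).
> 3. **Test.** Make $T$ independent calls to $\mathrm{Phase}(x_\tau,1/\alpha,1)$. If the cosines of the returned phases average at least $3\beta/8$, accept and output $\hat x=x_\tau$.

> **Algorithm 2: $\mathrm{Phase}(x,\omega,J)$.**
>
> 1. Starting in a new round, enlist available clients until $n$ distinct ones have been enlisted. Break ties in the last round uniformly at random.
> 2. When it is enlisted, a client receives the unread part of the log, rebuilds $x$, and uploads $\bar q_{i,1},\dots,\bar q_{i,J}$, computed from (1) and (2).
> 3. Return $\phi_1,\dots,\phi_J$ from (3).

Besides the signs, the log holds $\mathcal O(1)$ control bits per call, which mark descent, test, restart or acceptance. Validating a random iterate follows the two-phase scheme of Ghadimi and Lan (2013). Here $K$ is a batch size, so clients take no local steps and have nothing to revert.

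## 4 Convergence and Communication Cost Analysis

### 4.1 Convergence Analysis

The following assumptions hold for all $x$ and $i$. Proofs are in Appendix B, and all constants hidden by $\mathcal O$, $\Omega$ and $\Theta$ are absolute.

**Assumption 1 (Bounded Variance).** $\mathbb E\nabla f_i(x;\xi)=\nabla f_i(x)$ and $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 2 (Gradient Dissimilarity, Optional).** $\frac1M\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_G^2$, where $\sigma_G=\infty$ is allowed.

**Assumption 3 (Smoothness).** The function $f$ is $C^2$ with an $L$-Lipschitz gradient. Each $f_i(\cdot\,;\xi)$ has an $\bar L$-Lipschitz gradient.

**Assumption 4 (Bounded Hessian Trace).** $\operatorname{tr}\nabla^2f(x)\le\kappa L$, where $\kappa\ge1$.

Li et al. (2025) bound the dissimilarity of every client, and their proofs use sample smoothness with $\bar L=L$. They also assume $\nabla^2f\preceq\mathbf H\preceq LI$ on a ball around each iterate, with $\mathbf H$ of effective rank at most $\kappa$. Taken as a condition on $f$, that is, at every base point, this implies Assumption 4.

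The costs are governed by three quantities:

$$
d_\epsilon=\frac{\kappa LD}{\epsilon},\qquad
\rho=1+\frac{\sigma_G^2}{\epsilon},\qquad
\Psi=\Psi(\rho)=M\ln\Big(1+\min\Big\{\frac\rho M,M\Big\}\Big).
$$

By concavity,

$$
(\ln2)\min\{\rho,M\}\le\Psi\le\min\{\rho,\,M\ln(1+M)\},\qquad \Psi(c\rho)\le c\,\Psi(\rho)\ \text{ for }c\ge1. \tag{6}
$$

With $\rho'=4\cdot10^6\rho$ and $A=1+(\kappa+1)/P$, we choose

$$
\begin{gathered}
\alpha=\frac{\sqrt\epsilon}{4},\qquad \nu=\frac{\alpha}{250},\qquad \eta=\frac{\nu}{LA},\qquad T=\Big\lceil\frac{LDA}{\nu^2}\Big\rceil,\\
n=\Big\lceil\Big(\frac1M+\frac1{\rho'}\Big)^{-1}\Big\rceil,\qquad
K=1+\Big\lfloor\frac{2\sigma^2}{n\nu^2}\Big\rfloor,\qquad
0<\mu\le\frac{\alpha}{5\bar Ld(\sqrt T+d)} .
\end{gathered} \tag{7}
$$

**Theorem 1 (Convergence and Cost of PhaseFL).** *Let Assumptions 1–4 hold, and let $0<\epsilon\le LD$ and $1\le P\le\kappa$. With the parameters (7), the output of PhaseFL satisfies*

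$$
\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon,\qquad \mathbb P\big(\|\nabla f(\hat x)\|^2>\epsilon\big)\le3e^{-T/200}.
$$

*In expectation, PhaseFL uses*

- *$\mathcal O(d_\epsilon\Psi)$ uplink bits in total;*
- *$\mathcal O(d_\epsilon)$ downlink bits per client;*
- *$\mathcal O\big(d_\epsilon(\min\{\rho,M\}+\sigma^2/\epsilon)\big)$ function evaluations in total;*
- *$\mathcal O\big(\frac{d_\epsilon}{P}(1+\frac\Psi m)\big)$ rounds.*

Solving the round bound for $\epsilon$ with the help of (6) gives a rate.

**Corollary 1 (Convergence Rate of PhaseFL).** *For sufficiently large $R$, PhaseFL can be tuned to use at most $R$ rounds in expectation and to achieve*

$$
\mathbb E\|\nabla f(\hat x)\|^2=\mathcal O\left(\frac{\kappa LD}{PR}+\min\left\{\sqrt{\frac{\kappa LD\,\sigma_G^2}{mPR}},\ \frac{\kappa LD\,M\ln(1+M)}{mPR}\right\}\right).
$$

**Remark 1.** The gain in rounds comes from a standard mechanism, namely large batches and sampling without replacement. Clients compute more per round, but the total number of evaluations does not increase in order. This mechanism alone does not bound the bits, because ordinary rounding spends about $\log(1+\sigma_G^2/(M\epsilon))$ bits per scalar when $\sigma_G$ is large. Phase aggregation caps this cost at $\mathcal O(\log(1+M))$.

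### 4.2 Communication Cost Analysis

For the lower bounds, a *protocol* is any measurable randomized procedure in which the server may contact any client at any time. It is *correct* if it returns an $\epsilon$-solution on every instance that has gap at most $D$ and satisfies Assumptions 1–4 with $\bar L=L$. Costs are expected costs on the worst such instance.

**Theorem 2 (Matching Lower Bounds).** *Let $\epsilon\le10^{-6}LD$ and $d\ge d_\epsilon$. Every correct protocol satisfies the following.*

*(a) It sends $\Omega(d_\epsilon\Psi)$ uplink bits, even if every client knows its own loss exactly and the downlink is free.*

*(b) If $M\ge2$, $\sigma_G^2\ge10^6\epsilon$, and a designated client must produce the output, then that client receives $\Omega(d_\epsilon)$ bits.*

*(c) If the losses are accessed only through values $f_i(x;\xi)$, with reuse of samples allowed, then it makes $\Omega\big(d_\epsilon(\min\{\rho,M\}+\sigma^2/\epsilon)\big)$ evaluations.*

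Table 1 compares these results with the costs that follow from Theorem 2 of Li et al. (2025).

**Table 1: Order of the cost of an $\epsilon$-solution.** Here $V=(\sigma^2+\sigma_G^2)/\epsilon$, so that $\Psi\le1+V$.

| | Total uplink | Downlink per client | Evaluations | Rounds |
|---|---|---|---|---|
| DeComFL | $d_\epsilon(m+V)$ reals | $d_\epsilon(1+V/m)$ reals | $d_\epsilon(m+V)$ | $\frac{d_\epsilon}P(1+\frac Vm)$ |
| PhaseFL | $d_\epsilon\Psi$ bits | $d_\epsilon$ bits | $d_\epsilon(\min\{\rho,M\}+\frac{\sigma^2}\epsilon)$ | $\frac{d_\epsilon}P(1+\frac\Psi m)$ |
| Lower bound | $d_\epsilon\Psi$ bits | $d_\epsilon$ bits | $d_\epsilon(\min\{\rho,M\}+\frac{\sigma^2}\epsilon)$ | not addressed |

The optimal uplink cost has three regimes. For $\rho\le M$, it suffices to hear $\mathcal O(1)$ bits per direction from $\Theta(\rho)$ clients. For $M\le\rho\le M^2$, the precision of each message grows with the heterogeneity. Beyond $\rho=M^2$, further heterogeneity costs nothing.

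## Appendix A. Conclusion and Future Work

Theorems 1 and 2 determine the uplink bit complexity of dimension-free federated optimization up to an absolute constant. One algorithm attains it together with the lower bounds on the downlink and on function evaluations.

The work is theoretical and contains no experiments. The constants in (7) are large, and the problem parameters are assumed known. The guarantee concerns a validated iterate and expected costs, rather than an average over a fixed number of rounds. The smoothing radius scales as $d^{-2}$, compared with $d^{-3/2}$ for DeComFL, although it enters none of the costs. The optimal number of rounds and the case $d<d_\epsilon$ remain open.

## Appendix B. Theoretical Proof

### B.1 Main Recursion

Every enlisted client rebuilds the current model exactly, so it suffices to study (4). For the analysis, we extend the descent phase of a trial to $T$ steps, and we take $\tau$ independent of this trajectory.

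For a call at $x$, define the cohort gradient $G=\frac1n\sum_{i\in S}\nabla F_i(x)$. It is independent of the directions and of $\omega$. We write $G_t$ for the cohort gradient in descent step $t$. Put $\gamma=\mu\bar Ld/\alpha$. Assumption 3 gives

$$
|\bar g_p-\langle G,z_p\rangle|\le\frac{\mu\bar L}{2}\|z_p\|^2=\frac{\alpha\gamma}{2d}\|z_p\|^2, \tag{8}
$$

and the same bound holds for $|g_{i,p}-\langle\nabla F_i(x),z_p\rangle|$. From (7) we have

$$
\nu^2=10^{-6}\epsilon,\qquad T\ge\frac{10^6LD}{\epsilon}\ge10^6,\qquad \eta\nu(T-1)\le D\le\eta\nu T,\qquad \gamma\le\frac1{5(\sqrt T+d)}. \tag{9}
$$

Progress is measured by the increasing function $h(s)=\min\{s^2,\sqrt s\}$.

### B.2 Lemmas for Phase Aggregation

**Lemma 1 (Cohorts).** *We have $n=\mathcal O(\min\{\rho,M\})$, $\mathbb EG=\nabla f(x)$ and $\mathbb E\|G-\nabla f(x)\|^2\le\nu^2$. A call takes $\mathcal O(1+\Psi/m)$ rounds in expectation.*

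*Proof.* The first claim follows from $n\le\min\{M,\rho'+1\}$. By symmetry, $S$ is a uniformly random $n$-subset of the clients, so $G$ is unbiased.

The samples contribute variance at most $\sigma^2/(nK)\le\nu^2/2$. The choice of $S$ contributes nothing if $n=M$. Otherwise it contributes at most

$$
\frac{M-n}{n(M-1)}\sigma_G^2\le2\Big(\frac1n-\frac1M\Big)\sigma_G^2\le\frac{2\sigma_G^2}{\rho'}\le\frac{\nu^2}2 .
$$

To count rounds, generate each round's available set by drawing independent uniform indices until $m$ distinct ones appear. Each round consumes at least $m$ draws. With $k_0=M-n+1$, the expected number of draws needed to see $n$ distinct indices is

$$
\sum_{k=k_0}^M\frac Mk\le\frac M{k_0}+M\ln\frac M{k_0}\le n+\Psi(\rho').
$$

Here we used $nk_0\ge M$ and $k_0\ge\max\{1,\,M/(1+\rho'/M)\}$. The right side is $\mathcal O(\Psi)$ by (6). ∎

**Lemma 2 (Phase Identity).** *Given $\omega$, $S$ and all $g_{i,p}$, the phases are independent and $\mathbb E\,e^{\mathrm i\phi_p}=\beta e^{\mathrm i\omega\bar g_p}$. Moreover, $\frac12\le\beta\le1$.*

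*Proof.* Replacing $\bar q_{i,p}$ by $q_{i,p}$ changes (3) by a multiple of $2\pi$. For fixed $y$ and uniform $\delta$, the error $\lfloor y+\delta\rfloor-\delta+\frac12-y$ is uniform on $(-\frac12,\frac12]$. Hence, modulo $2\pi$, $\phi_p$ equals $\omega\bar g_p$ plus $n$ independent errors that are uniform on $(-\pi/\Lambda,\pi/\Lambda]$. This gives the identity. Different values of $p$ use independent dithers. Finally, $\beta\ge1-n\pi^2/(6\Lambda^2)\ge1-\pi^2/24>\frac12$. ∎

**Lemma 3 (Gaussian Increments).** *Let $u$ be a unit vector and let $w\sim\mathcal N(0,I-uu^\top)$. For all $y$ and all $s\ge0$,*

$$
\mathbb Ef(y+sw)\le f(y)+\tfrac12s^2(\kappa+1)L .
$$

*Proof.* The Hessian is bounded, so we may differentiate under the expectation and use Gaussian integration by parts:

$$
\frac{d}{ds}\mathbb Ef(y+sw)=s\,\mathbb E\big[\operatorname{tr}\nabla^2f(y+sw)-u^\top\nabla^2f(y+sw)\,u\big]\le s(\kappa+1)L .
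$$

Integrating over $s$ proves the claim. ∎

### B.3 Proof of Theorem 1

**Lemma 4 (One-Step Descent).** *A descent step from $x$ satisfies*

$$
\mathbb Ef(x^+)\le f(x)-\frac{\eta\alpha}{10}\,\mathbb Eh\Big(\frac{\|G\|}\alpha\Big)+\eta\nu+\frac{LA\eta^2}2+\eta\gamma\big(\|\nabla f(x)\|+2L\eta d\big).
$$

*Proof.* By Lemma 2, the law of $x^+$ is unchanged if we generate the signs as $b_p=\operatorname{sign}(\beta\sin(\omega\bar g_p)-V_p)$, with independent $V_p$ uniform on $[-1,1]$. Define the idealized signs

$$
b_p^*=\operatorname{sign}\big(\beta\sin(\omega\langle G,z_p\rangle)-V_p\big).
$$

Let $\Delta$ and $\Delta^*$ be the increments in (4) produced by $b$ and $b^*$.

*The idealized step.* Condition on $G$ and $\omega$. Write $G=ru$ with $r=\|G\|$ and $\|u\|=1$, and split $z_p=\zeta_pu+w_p$ with $w_p\perp u$. The signs $b_p^*$ depend only on $(\zeta_p,V_p)$. Therefore

$$
\Delta^*=-\eta\bar\zeta u-\frac\eta{\sqrt P}\,w,\qquad \bar\zeta=\frac1P\sum_pb_p^*\zeta_p,\qquad w=\frac1{\sqrt P}\sum_pb_p^*w_p,
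$$

where $w\sim\mathcal N(0,I-uu^\top)$ is independent of $\bar\zeta$. Cauchy–Schwarz gives $\mathbb E\bar\zeta^2\le1$, and (5) gives

$$
\mathbb E\bar\zeta=\beta\omega re^{-\omega^2r^2/2}\in[0,1].
$$

Apply Lemma 3 at $y=x-\eta\bar\zeta u$, then $L$-smoothness, and then the inequality $\langle\nabla f(x),u\rangle\ge r-\|G-\nabla f(x)\|$. This yields

$$
\mathbb E[f(x+\Delta^*)\mid G,\omega]\le f(x)-\eta\beta\omega r^2e^{-\omega^2r^2/2}+\eta\|G-\nabla f(x)\|+\frac{LA\eta^2}2 .
$$

Now average over $\omega=U^2/\alpha$. Put $s=r/\alpha$ and restrict the integral to $t\le\min\{1,s^{-1/2}\}$:

$$
\mathbb E_\omega\big[\beta\omega r^2e^{-\omega^2r^2/2}\big]=\beta\alpha s^2\int_0^1t^2e^{-t^4s^2/2}\,dt\ge\frac{\beta e^{-1/2}}3\,\alpha\,h(s)\ge\frac\alpha{10}h(s).
$$

Since $\mathbb E\|G-\nabla f(x)\|\le\nu$, we have obtained every term of the lemma except the last.

*The finite-difference error.* Condition on everything except the $V_p$. By (8) and $\omega\le1/\alpha$, the event $b_p\ne b_p^*$ has probability at most $\gamma\|z_p\|^2/(4d)$. Smoothness gives

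$$
f(x+\Delta)-f(x+\Delta^*)\le\langle\nabla f(x),\Delta-\Delta^*\rangle+L\max\{\|\Delta\|,\|\Delta^*\|\}\,\|\Delta-\Delta^*\|.
$$

Both increments have norm at most $\frac\eta P\sum_l\|z_l\|$, and each disagreement contributes $\pm\frac{2\eta}Pz_p$ to their difference. The expectation of the right side is thus at most

$$
\frac{\eta\gamma}{2d}\,\mathbb E\big[|\langle\nabla f(x),z_1\rangle|\,\|z_1\|^2\big]+\frac{L\eta^2\gamma}{2dP^2}\sum_{l,p}\mathbb E\big[\|z_l\|\|z_p\|^3\big].
$$

By Hölder's inequality and $\mathbb E\|z_1\|^4\le3d^2$, this is at most $\eta\gamma(\|\nabla f(x)\|+2L\eta d)$. ∎

**Lemma 5 (Bounds along a Trial).** *We have $\mathbb E\|\nabla f(x_t)\|^2\le6LD$ for all $t<T$, and*

$$
\frac1T\sum_{t<T}\mathbb Eh(\|G_t\|/\alpha)\le0.12 .
$$

*Proof.* Let $D_t=\mathbb Ef(x_t)-f^\star$. We show by induction that $D_t\le D+2\eta\nu t$. For $t<T$, this bound and (9) give $D_t\le3D$. Since $\|\nabla f\|^2\le2L(f-f^\star)$, it follows that

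$$
\mathbb E\|\nabla f(x_t)\|^2\le6LD\le6\nu^2T .
$$

As $L\eta\le\nu$, the last term of Lemma 4 has expectation at most $\eta\nu\gamma(\sqrt{6T}+2d)\le\eta\nu/2$. Also $LA\eta^2/2=\eta\nu/2$. Hence

$$
D_{t+1}\le D_t-\frac{\eta\alpha}{10}\mathbb Eh(\|G_t\|/\alpha)+2\eta\nu,
$$

which closes the induction. Summing over $t<T$ and using $D\le\eta\nu T$ bounds the average in the lemma by $30\nu/\alpha=0.12$. ∎

*Proof of Theorem 1.*

**Accuracy.** Since $h(1/2)=1/4$, Lemmas 1 and 5 and Markov's inequality give

$$
\mathbb P(\|\nabla f(x_\tau)\|>\alpha)\le\mathbb P\big(\|G_\tau\|>\tfrac\alpha2\big)+\mathbb P\big(\|G_\tau-\nabla f(x_\tau)\|>\tfrac\alpha2\big)\le0.48+\frac{4\nu^2}{\alpha^2}<\frac12 .
$$

Given $x_\tau=x$, the test phases are i.i.d. By Lemma 2, (5) and (8),

$$
\big|\beta^{-1}\mathbb E\cos\phi-\mathbb Ee^{-\|G\|^2/(2\alpha^2)}\big|\le\gamma/2\le0.01 .
$$

There are two cases to consider.

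- If $\|\nabla f(x)\|\le\alpha$, Jensen's inequality gives $\mathbb Ee^{-\|G\|^2/(2\alpha^2)}\ge e^{-(1+\nu^2/\alpha^2)/2}\ge0.6$. Thus $\mathbb E\cos\phi\ge3\beta/8+0.1$.
- If $\|\nabla f(x)\|>3\alpha$, Chebyshev's inequality gives $\mathbb Ee^{-\|G\|^2/(2\alpha^2)}\le e^{-2}+\nu^2/\alpha^2\le0.14$. Thus $\mathbb E\cos\phi\le3\beta/8-0.1$.

By Hoeffding's inequality, the test rejects in the first case, or accepts in the second, with probability at most $e^{-T/200}$. A trial therefore accepts with probability at least $1/3$.

The output has the law of $x_\tau$ conditioned on acceptance. Hence $\mathbb P(\|\nabla f(\hat x)\|>3\alpha)\le3e^{-T/200}$, which implies the stated tail bound. By Lemma 5 and (9),

$$
\mathbb E\|\nabla f(\hat x)\|^2\le9\alpha^2+18LD\,e^{-T/200}\le\frac9{16}\epsilon+\frac{3600LD}T\le\epsilon .
$$

**Rounds, downlink and evaluations.** The trials are i.i.d., so by Wald's identity each expected cost is at most three times that of one trial. A trial makes at most $2T$ calls, and $T=\mathcal O(d_\epsilon/P)$.

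A call takes $\mathcal O(1+\Psi/m)$ expected rounds. It adds $\mathcal O(P)$ bits to the log, and each client receives each log entry at most once. It uses at most $nK(P+1)$ evaluations, where $nK\le n+2\sigma^2/\nu^2$. These facts give three of the four cost bounds.

**Uplink.** Let $\ell(x)$ be the supremum, over $\omega\le1/\alpha$, of the expected number of bits that a cohort uploads for one direction at $x$. Since $\tau$ is uniform, a trial uploads at most $(P+1)\sum_{t<T}\mathbb E\ell(x_t)$ bits in expectation. It remains to show that

$$
\bar\ell:=\frac1T\sum_{t<T}\mathbb E\ell(x_t)=\mathcal O(\Psi).
$$

First, $2|\bar q_{i,p}|+1\le\Lambda+1\le4\sqrt n$. This gives $\bar\ell=\mathcal O(M\ln(1+M))$.

Second, suppose $\sigma_G<\infty$. From $|\bar q_{i,p}|\le|q_{i,p}|$ and $\Lambda\le3\sqrt n$ we get

$$
2|\bar q_{i,p}|+1\le3+\frac{|g_{i,p}|}{\alpha\sqrt n}.
$$

Assumptions 1 and 2 and the client version of (8) give

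$$
\mathbb E\,\frac1n\sum_{i\in S}|g_{i,p}|\le\|\nabla f(x)\|+\sigma_G+\frac\sigma{\sqrt K}+\frac{\alpha\gamma}2 .
$$

We have $\sigma/\sqrt K\le\nu\sqrt n$ and $\sigma_G\le4\alpha\sqrt\rho$. Jensen's inequality therefore yields

$$
\begin{aligned}
\ell(x)&\le n+2n\log_2\Big(4+4\sqrt{\rho/n}+\frac{\|\nabla f(x)\|}\alpha\Big)\\
&\le6n+n\log_2\Big(1+\frac\rho n\Big)+2n\log_2\Big(1+\frac{\|\nabla f(x)\|}\alpha\Big).
\end{aligned}
$$

Because $\ln(1+s)\le\sqrt s\le1+h(s)$,

$$
\ln\Big(1+\frac{\|\nabla f(x_t)\|}\alpha\Big)\le1+h\Big(\frac{\|G_t\|}\alpha\Big)+\frac{\|G_t-\nabla f(x_t)\|}\alpha .
$$

By Lemmas 1 and 5, the expected average of the right side over $t<T$ is less than $2$. The function $n\ln(1+\rho/n)$ increases with $n$, so $\bar\ell=\mathcal O(n+M\ln(1+\rho/M))$. Since $n=\mathcal O(\Psi)$, the smaller of our two bounds on $\bar\ell$ is $\mathcal O(\Psi)$. ∎

### B.4 A Lower Bound for Gaussian Sums

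Let $1\le v\le n$ be powers of two. In this subsection and the next, $n$ denotes a number of players. Take independent vectors $a_1,\dots,a_n\sim\mathcal N(0,I_N)$ and $\theta\sim\mathcal N(0,vI_N)$, and set

$$
Y=\sum_{i=1}^na_i-\theta .
$$

Player $i$ sees $a_i$, and everyone sees $Y$. The players write bits on a shared board according to a deterministic protocol of bounded length. The board and $Y$ determine who writes next and when to stop. Let $\Pi$ be the final board and let $B_i$ be the number of bits written by player $i$.

**Lemma 6 (Multi-Scale Information Bound).** *If some estimator $\hat\theta(Y,\Pi)$ satisfies $\mathbb E\|\hat\theta-\theta\|^2\le vN/8$, then*

$$
\sum_{i=1}^n\mathbb EB_i\ge\frac{nN}5\log_2\frac{2n}v .
$$

*Proof.* Consider the $\log_2(2n/v)$ scales $s\in\{1,\frac12,\frac14,\dots,v/n\}$. We show that an average player reveals at least $N/5$ bits of new information at each scale.

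*Step 1: the board localizes individual inputs.* Fix $s$. The integer $k=v/s$ divides $n$, so we can partition the players into blocks of size $k$. For one block $\mathcal J$, realize $\theta$ as $\sum_{i\in\mathcal J}\theta_i$, where the $\theta_i\sim\mathcal N(0,sI_N)$ are independent of each other and of all the $a_j$. Put

$$
\mathcal B=\big((a_i-\theta_i)_{i\in\mathcal J},\ (a_i)_{i\notin\mathcal J}\big).
$$

Then $Y$ is a function of $\mathcal B$. Given $\mathcal B$, the vectors $a_i$ with $i\in\mathcal J$ are independent, and the law of each depends only on $a_i-\theta_i$.

Each bit depends only on its writer's input, on $Y$, and on the earlier bits. The event $\{\Pi=\pi\}$ therefore has the product form $\bigcap_i\{a_i\in R_i(\pi,Y)\}$. It follows that the $a_i$ remain independent given $(\mathcal B,\Pi)$. It also follows that the conditional mean $\hat a_i$ of $a_i$ is a function of $(a_i-\theta_i,Y,\Pi)$ alone.

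The vector $\theta$ differs from $\sum_{i\in\mathcal J}a_i$ by a function of $\mathcal B$. Conditional variances of independent vectors add, so

$$
\sum_{i\in\mathcal J}\mathbb E\|a_i-\hat a_i\|^2=\mathbb E\big\|\theta-\mathbb E[\theta\mid\mathcal B,\Pi]\big\|^2\le\mathbb E\|\theta-\hat\theta\|^2\le\frac{vN}8 .
$$

Write $E_i(s)=\mathbb E\|a_i-\hat a_i\|^2$. Summing over the $n/k$ blocks gives

$$
\frac1n\sum_{i=1}^nE_i(s)\le\frac{sN}8 . \tag{10}
$$

*Step 2: the information at one scale.* To place all scales on one probability space, let $W$ be a standard Brownian motion in $\mathbb R^N$, independent of the $a_j$, and realize $\theta$ as $W_v$. Define

$$
X_i(s)=a_i-W_s,\qquad \mathcal G_i(s)=\big(a_{-i},\,Y,\,X_i(1),X_i(\tfrac12),\dots,X_i(s)\big).
$$

The triple $((a_j)_j,\theta,W_s)$ has the same law as $((a_j)_j,\theta,\theta_i)$ in Step 1. Hence $\hat a_i$, evaluated at $(X_i(s),Y,\Pi)$, still has mean squared error $E_i(s)$.

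Given $a_{-i}$, knowing $Y$ is equivalent to knowing $X_i(v)$. Both $a_{-i}$ and the increments of $W$ after time $s$ are independent of $(X_i(s/2),X_i(s))$. So the law of $X_i(s/2)$ given $\mathcal G_i(s)$ equals its law given $X_i(s)$. This law is Gaussian, with covariance

$$
\frac{(1+s/2)(s/2)}{1+s}\,I_N\succeq\frac{3s}8I_N . \tag{11}
$$

If $\Pi$ is also known, we can predict $X_i(s/2)$ by $\frac12(\hat a_i+X_i(s))$. The prediction error is

$$
\tfrac12(a_i-\hat a_i)-\big(W_{s/2}-\tfrac12W_s\big).
$$

The Brownian bridge term has law $\mathcal N(0,\frac s4I_N)$ and is independent of $((a_j)_j,W_s,W_v)$, and hence of the first term. The mean squared error of the prediction is therefore $(E_i(s)+sN)/4$.

A Gaussian maximizes differential entropy for a given second moment. Comparing with (11) gives

$$
I\big(X_i(s/2);\Pi\mid\mathcal G_i(s)\big)\ge\frac N2\log_2\frac{3sN/2}{E_i(s)+sN}.
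$$

By (10) and Jensen's inequality,

$$
\sum_{i=1}^nI\big(X_i(s/2);\Pi\mid\mathcal G_i(s)\big)\ge\frac{nN}2\log_2\frac43\ge\frac{nN}5 . \tag{12}
$$

*Step 3: adding the scales.* The $i$-th term in (12) equals $H(\Pi\mid\mathcal G_i(s))-H(\Pi\mid\mathcal G_i(s/2))$. Its sum over the scales telescopes and is at most $H(\Pi\mid a_{-i},Y)$.

Given $(a_{-i},Y)$, the string written by player $i$ determines $\Pi$, and its possible values form a prefix-free set. Thus $H(\Pi\mid a_{-i},Y)\le\mathbb EB_i$. Summing (12) over the scales proves the lemma. ∎

### B.5 Proof of Theorem 2

Translate so that $x_0=0$. For a variance $v$ to be specified, put

$$
N=\lfloor10^{-6}d_\epsilon\rfloor\ge1,\qquad \lambda=\frac{5\cdot10^5\epsilon}D,\qquad c^2=\frac{100\epsilon}{vN}.
$$

All losses below depend only on the first $N$ coordinates, which we again denote by $x$. They are quadratics with Hessian $\lambda I_N$. Since $\lambda\le L/2$ and $\lambda N\le\kappa L/2$, Assumptions 3 and 4 hold. The global loss is always

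$$
f(x)=\frac\lambda2\|x\|^2-c\langle\theta,x\rangle,\qquad\theta\sim\mathcal N(0,vI_N). \tag{13}
$$

The *dissimilarity* $\frac1M\sum_i\|\nabla f_i-\nabla f\|^2$ of such an instance does not depend on $x$.

**Lemma 7 (From Optimization to Estimation).** *Consider a random instance of this form that satisfies Assumption 1 and has expected dissimilarity at most $10^{-4}\sigma_G^2$. For any of the three cost measures, a correct protocol of cost $B$ yields a deterministic protocol that always costs at most $10^4B$ and estimates $\theta$ with $\mathbb E\|\hat\theta-\theta\|^2\le vN/8$.*

*Proof.* The initial gap is $c^2\|\theta\|^2/(2\lambda)$, which has mean $10^{-4}D$. By Markov's inequality, the instance violates the gap bound or Assumption 2 with probability at most $2\cdot10^{-4}$.

Abort the protocol just before its cost would exceed $10^4B$. A run that never halts is padded with dummy bits or queries, so it is aborted too. The probability of a violation or an abort is at most $3\cdot10^{-4}$.

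Let $\operatorname{clip}$ be the projection onto $[-2\sqrt v,2\sqrt v]^N$. Output $\hat\theta=\operatorname{clip}(\lambda\hat x/c)$, or $0$ after an abort. Since $\lambda\hat x/c-\theta=\nabla f(\hat x)/c$,

$$
\mathbb E\|\hat\theta-\operatorname{clip}\theta\|^2\le\frac\epsilon{c^2}+16vN\cdot3\cdot10^{-4}\le\frac{vN}{64}.
$$

The inequality $(|t|-2)_+\le t^2/8$ gives $\mathbb E\|\operatorname{clip}\theta-\theta\|^2\le3vN/64$. The total mean squared error is at most $(1+\sqrt3)^2vN/64<vN/8$. By averaging, we can fix all random choices of the protocol while keeping this bound. ∎

*Proof of Theorem 2.*

**(a) Uplink.** Let $r=\max\{1,\sigma_G^2/(2\cdot10^6\epsilon)\}$, so that $\rho=\mathcal O(r)$. Let $n$ be the largest power of two not exceeding $\min\{M,r\}$. Let $v$ be the smallest power of two that is at least $\max\{1,n^2/r\}$. Then $1\le v\le n$.

Draw $a_j$, $\theta$ and $Y$ as in Section B.4. Split the clients into $n$ groups of sizes $M_j\ge\lfloor M/n\rfloor$, and set $w_j=M/(nM_j)\le2$. Give each client $i$ in group $j$ the noiseless loss

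$$
f_i(x)=\frac\lambda2\|x\|^2-c\,w_j\langle na_j-Y,\,x\rangle . \tag{14}
$$

The average of these losses is (13).

If $n=1$, the dissimilarity is zero. If $n\ge2$, then $r=\sigma_G^2/(2\cdot10^6\epsilon)$. Each coordinate of $na_j-Y$ has variance $n^2-n+v\le n^2$, so the expected dissimilarity is at most

$$
\frac{c^2}n\sum_jw_j\,\mathbb E\|na_j-Y\|^2\le\frac{200\,\epsilon\,n^2}v\le200\,\epsilon r=10^{-4}\sigma_G^2 .
$$

Thus Lemma 7 applies. Once the randomness is fixed, everything the server sends or outputs is a function of the uplink bits. Player $j$ can therefore simulate group $j$, writing only its uplink bits on the board. Lemma 6 gives

$$
10^4B\ge\frac{nN}5\log_2\frac{2n}v .
$$

If $r\le M$, then $n>r/2\ge\Psi(r)/2$ and the logarithm is at least $1$. If $r>M$, then $n>M/2$ and

$$
\frac{2n}v\ge\max\Big\{2,\ \frac12\min\Big\{M,\frac rM\Big\}\Big\}.
$$

In both cases $n\log_2(2n/v)=\Omega(\Psi(r))$, which is $\Omega(\Psi(\rho))$ by (6). Hence $B=\Omega(d_\epsilon\Psi)$.

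**(b) Downlink.** Take $v=1$. Give the designated client the loss $\frac\lambda2\|x\|^2$, and give every other client the loss $\frac\lambda2\|x\|^2-\frac{cM}{M-1}\langle\theta,x\rangle$. Every client satisfies $\|\nabla f_i-\nabla f\|^2\le c^2\|\theta\|^2$, and the right side has mean $100\epsilon\le10^{-4}\sigma_G^2$.

After applying Lemma 7, the estimate is a function of the bits that the designated client receives. Now use Lemma 6 with $n=v=1$. The single player knows $\theta=a_1-Y$, so it can simulate the whole network and write those bits. This gives $10^4B\ge N/5$.

**(c) Evaluations.** Let $Q=10^4B$ be the cap from Lemma 7. We use one family of instances for each term.

First use (14), with the same $n$ but with $v=n$. Increasing $v$ only lowers the dissimilarity bound. For $j\ne l$, the covariance of $na_j-Y$ and $na_l-Y$ is $(v-n)I_N=0$. These vectors are therefore independent with law $\mathcal N(0,n^2I_N)$, and $\theta$ is their average.

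An evaluation reveals one linear functional of one of these vectors. It lowers the trace of the posterior covariance of $\theta$, initially $nN$, by at most $1$. Lemma 7 forces $nN-Q\le nN/8$, so $B=\Omega(d_\epsilon\min\{\rho,M\})$.

Next suppose $\sigma>0$. Take $v=1$ and give all clients the sample losses

$$
f_i(x;\xi)=\frac\lambda2\|x\|^2-c\langle\theta+\xi,x\rangle,\qquad\xi\sim\mathcal N(0,s^2I_N),\qquad s^2=\frac{\sigma^2}{100\epsilon}.
$$

The gradient variance is $c^2s^2N=\sigma^2$. Orthogonalize each query against the earlier queries to the same sample. An informative evaluation then reveals $\langle\theta,u\rangle$ plus fresh $\mathcal N(0,s^2)$ noise, where the unit vector $u$ is determined by the past.

The posterior of $\theta$ is Gaussian with precision $I_N+s^{-2}\sum uu^\top$, whose trace is at most $N+Q/s^2$. The posterior covariance therefore has trace at least $N^2/(N+Q/s^2)$. Lemma 7 forces $Q\ge7Ns^2$, so $B=\Omega(d_\epsilon\sigma^2/\epsilon)$. Taking the larger of the two bounds proves (c). ∎

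**Remark 2.** For $\kappa\ge2$ and $N\ge\ln M$, Theorem 2 also holds under the stronger assumptions of Li et al. (2025). The fixed matrix $\operatorname{diag}(L,\lambda,\dots,\lambda,0,\dots,0)$, with $N$ nonzero entries, dominates every Hessian above and has effective rank at most $\kappa$.

Only the family (14) with $n\ge2$ needs a further check of client-wise dissimilarity. A Chernoff bound gives $\max_j\|na_j-Y\|^2\le100n^2N$, except with probability at most $M(\sqrt2e^{-25})^N<10^{-4}$. Outside that event,

$$
\max_i\|\nabla f_i-\nabla f\|^2\le9c^2\max_j\|na_j-Y\|^2\le9\cdot10^4\epsilon r\le\sigma_G^2 .
$$

This estimate replaces Markov's inequality for the dissimilarity in Lemma 7.
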